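\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}

\title{One Extra Asset Achieves the Globally Optimal\\ $m$-Sparse Sharpe Ratio in Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sharpe ratio measures return per unit of risk, and investors often wish to maximize it while holding at most $m$ assets. Lin, Lai and Li showed that a proximal gradient algorithm solves this problem globally when its limit point passes a certain test. We give global guarantees that need no test. Suppose the covariance matrix is a positive diagonal matrix plus a positive semidefinite matrix of rank $r$. For every fixed $r$, we compute in polynomial time a long-only portfolio of at most $m+1$ assets whose Sharpe ratio is at least that of the best $m$-sparse portfolio. With at most $m$ assets, we lose at most a fraction $\delta$ of the smaller of two quantities: the optimal squared Sharpe ratio, and its increase when one more asset is allowed. The running time is $(L/\delta)^{O(r)}$ for input length $L$, with no further dependence on the condition number. Earlier rank-based guarantees require about $r$ extra assets or pseudo-polynomial time. Exact optimization without the extra asset is NP-hard at $r=1$, and under the Exponential Time Hypothesis the exponents of both $L$ and $1/\delta$ must be linear in $r$.
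\end{abstract}

\section{Introduction}

The Sharpe ratio (SR) \cite{sharpe} compares the expected excess return of an investment with its standard deviation. For $N$ assets with expected excess returns $p\in\bbR^N$ and positive definite covariance matrix $H$, the SR of a portfolio $w$ is
\begin{equation}
S(w)=\frac{p^\top w}{\sqrt{w^\top Hw}}.
\end{equation}
We consider long-only, fully invested portfolios with at most $m$ nonzero positions. The covariance has the form $H=D+\Sigma$, where $D$ is diagonal and positive definite and $\Sigma$ is positive semidefinite of rank $r$. This covers factor models with $r$ factors. It also covers the \emph{sample model} of Lin, Lai and Li \cite{LLL}. There $p$ and $\Sigma$ are the sample mean and sample covariance of a $T\times N$ return matrix $R$, and $D=\epsilon I$, so that $r\le T-1$.

The main theorem of \cite{LLL} states that their Proximal Gradient Algorithm (PGA) reaches a globally optimal portfolio if its limit point satisfies one of two conditions. When both fail, only local optimality is guaranteed, and a local optimum can be arbitrarily poor. Convex relaxations give unconditional guarantees for the related problem of sparse ridge regression, but they pay with $r-1$ extra nonzero entries, and this number is tight for the relaxation \cite{YL}.

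We show that one extra asset is enough for every fixed $r$. The method is a dynamic program on grids that are adapted to the unknown optimum at a scale $\tau$, and its error is a small multiple of $\tau^2$. We prove that at a suitable scale either the error is too small to matter, or some asset outside the optimal portfolio yields a gain that exceeds the error. Let $V_m$ denote the square of the optimal $m$-sparse SR. Our contributions are as follows.

\begin{enumerate}
\item[1)] In time $(L/\delta)^{O(r)}$ we compute $m$-sparse portfolios $\hat w_m$, for all $m$ at once, such that
\[
S(\hat w_{m+1})^2\ge V_m\qquad\text{and}\qquad S(\hat w_m)^2\ge V_m-\delta\min\{V_m,\ V_{m+1}-V_m\}
\]
on every instance (Theorem~\ref{thm:main}). In particular, the problem has a fully polynomial-time approximation scheme for every fixed $r$.
\item[2)] We obtain exact global optimality with $m$ assets in two settings. One is a fixed window with returns of bounded precision (Corollary~\ref{cor:exact}). The other allows any rank and a bounded number of assets that violate the conditions of \cite{LLL} (Theorem~\ref{thm:defect}). With no violations, it covers every instance to which the global optimality theorem of \cite{LLL} applies.
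\item[3)] We show that the first result is optimal in three respects. The extra asset cannot be removed unless $\mathrm P=\mathrm{NP}$. Under the Exponential Time Hypothesis (ETH), neither the exponent of $L$ nor that of $1/\delta$ can be made $o(r)$ (Theorem~\ref{thm:hard}).
\end{enumerate}

The algorithm is deterministic, needs no initial point, and returns a computable upper bound on $V_m$. It also applies to sparse ridge regression (Corollary~\ref{cor:ridge}).

\section{Related Works and Existing Problems}

We first review conditions for exact optimality, and then guarantees that hold on all instances.

\subsection{Sparse Sharpe Ratio Optimization}\label{sec:pga}

Lin, Lai and Li \cite{LLL} minimize $f(v)=\frac12v^\top Hv-p^\top v$ over nonnegative $m$-sparse vectors by projected gradient steps of size $\alpha<1/\|H\|_2$. The iterates converge to a fixed point $v^*$. Their Theorem~7 states that $v^*$ is a global minimizer, and $v^*/\one^\top v^*$ an optimal portfolio, if
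\begin{equation}\label{eq:LLL}
\|v^*\|_0<m,\qquad\text{or}\qquad \nabla_if(v^*)>-\epsilon\min_{j\in\supp v^*}v_j^*\ \text{ for all }i\notin\supp v^*.
\end{equation}
Conditions of this type also govern the exactness of the Boolean, or perspective, relaxation; see Pilanci, Wainwright and El Ghaoui \cite{PWE} and Bertsimas and Cory-Wright \cite{BCW}.

Without \eqref{eq:LLL}, fixed points have no approximation guarantee, even for $r=1$. Take $m=1$, $\epsilon=1$, $p=(2,1)$ and $H=\operatorname{diag}(h,1)$ with $h>4$. Then $(2/h,0)$ is a fixed point for every $\alpha<1/h$. Its SR is $2/\sqrt h$, while the optimum is $1$.

\subsection{Sparse Optimization with Low-Rank Data}

For general least squares with condition number $\kappa$, Axiotis and Sviridenko \cite{AS} match the best $m$-sparse value, to any prescribed accuracy, with $O(\kappa m)$ nonzero entries. Lin, Mirrokni and Woodruff \cite{LMW} show that the power of $\kappa$ cannot be lowered, assuming a form of the Small-Set Expansion Hypothesis.

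Low rank makes the excess additive. For ridge regression with a design of rank $r$, Askari, d'Aspremont and El Ghaoui \cite{AdE} match the best $m$-sparse value with $m+r+2$ entries, and Li and Xie \cite{LX} prove the bound $m+r$. Yi and Li \cite{YL} reach $m+r-1$ and show that this is tight for the relaxation. They also obtain the approximation ratio $m/(m-r+1)$ for $m\ge r$, and prove NP-hardness for every fixed $r\ge2$. The algorithms of \cite{AdE,YL} are polynomial in $r$, whereas ours is polynomial only for fixed $r$.

The closest algorithm to ours is that of Bienstock and Chen \cite{BC}. They treat factor exposures as additional variables and run a dynamic program over rounded constraint sums. It returns a superoptimal, approximately feasible point in time polynomial in the inverse tolerance. The tolerance is absolute after normalizing the data. A relative guarantee on the SR would need a tolerance that depends on the ratio of factor risk to idiosyncratic risk, which can be exponential in $L$. Gondauri \cite{Gon} gives pseudo-polynomial dynamic programs and weak NP-completeness results for a discrete selection problem in factor models.

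We use the same lifting as \cite{BC}, and the classical technique of dynamic programming on rounded sums \cite{IK}. We also normalize by a basis of maximum volume, which is a barycentric spanner in the sense of \cite{AK}. Brown, Laddha and Singh \cite{BLS} guess a normalizing subset of the optimum in a related way for design problems in constant dimension. The new ingredients are the weighting of the basis by truncated optimal positions, and the choice of a scale at which one further asset pays for all rounding errors.

\section{RDP for $m$-Sparse Sharpe Ratio Maximization}

In this section we rewrite the model with a separable objective and $r$ linear equations. We then describe the Rescaled Dynamic Program (RDP) and state its guarantees.

\subsection{$m$-Sparse Sharpe Ratio Maximization Model}

The input consists of rational $p$, $D$ and $\Sigma$ of total encoding length $L$. As in \cite{LLL}, we assume that some $p_i$ is positive. The case $r=0$ is solved by sorting, so we take $1\le r\le N$. Write $[N]=\{1,\dots,N\}$ and $\Delta=\{w\ge0:\one^\top w=1\}$. The model is
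\begin{equation}\label{eq:model}
\sqrt{V_m}=\max\{S(w):\ w\in\Delta,\ \|w\|_0\le m\}.
\end{equation}
For $J\subseteq[N]$ define
\[
g(v)=2p^\top v-v^\top Hv,\qquad G(J)=\max\{g(v):\ v\ge0,\ \supp v\subseteq J\},
\]
and let $v^J$ be the unique maximizer. Convex quadratic programs can be solved exactly in polynomial time \cite{KTK}, so $G(J)$ and $v^J$ are computable in time $L^{O(1)}$. The following is a form of \cite[Theorem~1]{LLL}; a short proof is in Appendix~\ref{app:equiv}.

\begin{proposition}\label{prop:equiv}
We have $V_m=\max_{|J|\le m}G(J)$. If $G(J)>0$, then $w^J=v^J/\one^\top v^J$ lies in $\Delta$ and $S(w^J)=\sqrt{G(J)}$. Moreover, $G(J)=(v^J)^\top Hv^J$.
\end{proposition}

Symmetric Gaussian elimination gives $\Sigma=B^\top CB$, with $B\in\bbQ^{r\times N}$ and $C$ rational, diagonal and positive definite. The \emph{lift} of $v\in\bbR^N$ is the vector $x\in\bbR^{N+r}$ obtained from $(v,Bv)$ by multiplying each coordinate by a fixed power of two. We choose these powers so that $v^\top Hv=\sum_i\gamma_ix_i^2$ with $1\le\gamma_i<4$. Indices $i\le N$ are called \emph{assets}, and the others \emph{factors}.

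The lifts of nonnegative vectors form a cone $\cK$, and $g$ becomes a separable function $F$:
\begin{equation}
\cK=\{x:\ Ax=0,\ x_i\ge0\text{ for }i\le N\},\qquad F(x)=\sum_{i=1}^{N+r}(2\pi_ix_i-\gamma_ix_i^2).
\end{equation}
Here $\pi$ is rational, and $A=(a_1,\dots,a_{N+r})\in\bbQ^{r\times(N+r)}$ has linearly independent factor columns.

Each $v^J$ solves, on its support, a principal subsystem of $Hv=p$. By Cramer's rule, we can therefore compute a positive integer $\Lambda=L^{O(1)}$ with three properties:
\begin{itemize}
\item[(P1)] every nonzero asset coordinate of the lift of any $v^J$ is at least $2^{-\Lambda}$;
\item[(P2)] $G(J)\le4^\Lambda$ for all $J$;
\item[(P3)] any two distinct values of $G$ differ by at least $4^{-\Lambda}$.
\end{itemize}
The set of \emph{scales} is $\cT=\{2^j:\ j\in\bbZ,\ |j|\le\Lambda\}$.

\subsection{Rescaled Dynamic Programming Algorithm}\label{sec:alg}

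Fix $\delta\in(0,1)$ and put
\begin{equation}\label{eq:eta}
\eta=\frac1{2^{18}N^7\lceil1/\delta\rceil}.
\end{equation}

A \emph{frame} consists of a scale $\tau\in\cT$, a set $I\subseteq[N+r]$ such that $(a_k)_{k\in I}$ is a basis of $\bbR^r$, and weights $\omega_k\in\cT$ with $\omega_k\le\tau$ for $k\in I$. For every index $i$, the frame defines a coordinate vector $c_i\in\bbQ^I$ and a step length $\sigma_i$ by
\begin{equation}\label{eq:frame}
a_i=\sum_{k\in I}c_{ik}\,\omega_ka_k,\qquad \sigma_i=\min\{\tau,\ 1/\|c_i\|_\infty\},
\end{equation}
where $1/0=\infty$. Note that $\sigma_k=\omega_k$ for $k\in I$. A change of $\sigma_i$ in position $i\notin I$ can be offset by changing each position $k\in I$ by at most $\omega_k$.

Let $\bar x$ be the unique maximizer of $F$ over the polyhedron
\begin{equation}
P=\{x\in\cK:\ x_i\le2\sigma_i\text{ for every asset }i\text{ with }\sigma_i<\tau\}.
\end{equation}
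This problem is convex and has no cardinality constraint. The two \emph{centers} of the frame are $0$ and $\bar x$. Both lie in $P$.

Fix a center $y$. For each of the $N$ indices $i\notin I$, define
\[
X_i=\{\xi\in\eta\sigma_i\bbZ:\ |\xi-y_i|\le3\sigma_i,\text{ and }\xi\ge0\text{ if }i\le N\}.
\]
A \emph{grid point} is a vector $x$ with $Ax=0$ and $x_i\in X_i$ for all $i\notin I$. Write $h=x-y$. The equation $Ah=0$ is equivalent to
\begin{equation}\label{eq:basic}
h_k=-\omega_k\sum_{i\notin I}h_ic_{ik}\qquad(k\in I).
\end{equation}
Expanding $F$ at $y$ and substituting \eqref{eq:basic} in the linear term gives
\begin{equation}\label{eq:split}
F(x)=F(y)+\sum_{i\notin I}\psi_i(h_i)-\sum_{k\in I}\gamma_kh_k^2,
\end{equation}
where $\psi_i(t)=\big(\nabla_iF(y)-\sum_{k\in I}\omega_kc_{ik}\nabla_kF(y)\big)t-\gamma_it^2$. The \emph{signature} of a grid point is
\begin{equation}
\Big(\#\{i\in[N]\setminus I:\ x_i\ne0\},\ \ \sum_{i\notin I}\big\lfloor h_ic_i/\eta\big\rfloor\Big)\in\bbZ\times\bbZ^I,
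\end{equation}
with the floor taken coordinatewise. For each signature that occurs, we select one grid point with that signature that maximizes $\sum_{i\notin I}\psi_i(h_i)$, and call it the \emph{representative}.

\medskip
\noindent\textbf{Algorithm RDP.}
\begin{enumerate}
\item Start a pool of subsets of $[N]$ with one singleton $\{i\}$ such that $p_i>0$.
\item For every frame and both of its centers, compute all representatives. For each representative $x$ that lies in $\cK$, add $\{i\le N:x_i\ne0\}$ to the pool.
\item For each $m\le N$, choose $J$ in the pool with $|J|\le m$ and $G(J)$ largest. Output $\hat w_m=w^J$ and $\hat V_m=G(J)$.
\end{enumerate}

The next proposition is proved in Appendix~\ref{app:time}.

\begin{proposition}\label{prop:time}
RDP can be implemented with $(L/\delta)^{O(r)}$ bit operations. Each $\hat w_m$ is feasible for \eqref{eq:model}, $S(\hat w_m)=\sqrt{\hat V_m}$, and $\hat V_m$ is nondecreasing in $m$.
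\end{proposition}

\subsection{Global Optimality Analysis}

Our main result holds for all inputs. Its proof is given in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every $1\le m<N$, the output of RDP satisfies
\begin{equation}\label{eq:main}
0\ \le\ V_m-\hat V_m\ \le\ \delta\min\{V_m,\ \hat V_{m+1}-V_m\}.
\end{equation}
In particular:
\begin{itemize}
\item[$(i)$] $S(\hat w_{m+1})\ge S(w)$ for every $w\in\Delta$ with $\|w\|_0\le m$;
\item[$(ii)$] $S(\hat w_m)^2\ge V_m-\delta\min\{V_m,\ V_{m+1}-V_m\}\ge(1-\delta)V_m$;
\item[$(iii)$] $\hat V_m\le V_m\le(\hat V_m+\delta\hat V_{m+1})/(1+\delta)$.
\end{itemize}
\end{theorem}

Item $(i)$ has no error term, and it already holds for $\delta=1/2$. Item $(ii)$ shows that $\hat w_m$ is globally optimal whenever $V_{m+1}=V_m$. Item $(iii)$ bounds the unknown optimum on both sides by computed numbers.

Item $(ii)$ tolerates a full-rank remainder. If the true covariance $H'$ satisfies $H\preceq H'\preceq(1+\zeta)H$, then under $H'$ the squared SR of $\hat w_m$ is at least $(1-\delta)/(1+\zeta)$ times the optimum. Indeed, passing from $H$ to $H'$ divides each squared SR by a number in $[1,1+\zeta]$.

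We next give two consequences, proved in Appendix~\ref{app:cor}. In the sample model, multiplying $R$ by a constant and $\epsilon$ by its square leaves $S$ unchanged, so decimal data can be made integral.

\begin{corollary}\label{cor:exact}
In the sample model, suppose that $\epsilon$ and the entries of $R$ are integers of absolute value at most $M$. Then a globally optimal solution of \eqref{eq:model} can be computed in time $(NMT)^{O(T^2)}$.
\end{corollary}

\begin{corollary}\label{cor:ridge}
Let $X$ be a rational matrix of rank $r\ge1$, let $b$ and $\lambda>0$ be rational, and put
\[
O_m=\min_{\|\beta\|_0\le m}\ \|b-X\beta\|_2^2+\lambda\|\beta\|_2^2 .
\]
In time $(L/\delta)^{O(r)}$, where $L$ is the input length, one can compute an $(m+1)$-sparse vector of value at most $O_m$, and an $m$-sparse vector of value at most $O_m+\delta(O_m-O_{m+1})\le(1+\delta)O_m$.
\end{corollary}

For fixed $r$, this replaces the sparsity $m+r-1$ of \cite{YL} by $m+1$, which is smaller for all $r\ge3$. It also replaces the ratio $m/(m-r+1)$ by $1+\delta$, with no need for $m\ge r$.

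When the rank is large, one can instead weaken \eqref{eq:LLL}. Let $v^*$ maximize $g$ over nonnegative $m$-sparse vectors. The \emph{score} of asset $i$ is $s_i=\max\{p_i-(\Sigma v^*)_i,0\}^2/D_{ii}$. The \emph{defect} of $v^*$ is the least number of assets that a threshold on the scores misclassifies:
\begin{equation}
\min_{\lambda\ge0}\ \big|\supp v^*\ \triangle\ \{i:s_i>\lambda\}\big| .
\end{equation}

\begin{theorem}\label{thm:defect}
There is an algorithm that, given $\ell\ge0$, returns a feasible portfolio for \eqref{eq:model} in time $(2N+1)^\ell L^{O(1)}$, whatever the rank. The portfolio is globally optimal if some maximizer $v^*$ has defect at most $\ell$. If $D=\epsilon I$, every limit point of PGA that satisfies \eqref{eq:LLL} is a maximizer of defect $0$.
\end{theorem}

The proof is in Appendix~\ref{app:defect}. The case $\ell=0$ is essentially the known exactness of the perspective relaxation \cite{PWE,BCW}, and the general case adds an enumeration. The optimum of the example in Section~\ref{sec:pga} has defect $1$, so it lies outside the scope of \eqref{eq:LLL}.

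\section{Hardness Results}

The following bounds hold in the sample model, for any fixed regularization parameter. ETH is the hypothesis that, for some $s>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{sn})$. The proof is given in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Fix a rational $\epsilon>0$ and consider the sample model with window length $T$.
\begin{itemize}
\item[$(i)$] Computing a globally optimal solution of \eqref{eq:model} is NP-hard for $T=2$.
\end{itemize}
Under ETH there is an absolute constant $c>0$ such that, for every sufficiently large fixed $T\equiv2\pmod4$:
\begin{itemize}
\item[$(ii)$] no algorithm with running time $L^{O(1)}\delta^{-cT}$ always returns an $m$-sparse $w\in\Delta$ with $S(w)\ge\sqrt{(1-\delta)V_m}$, even if the exponent of $L$ may depend on $T$;
\item[$(iii)$] no algorithm with running time $O(L^{cT})$ always returns an $(m+1)$-sparse $w\in\Delta$ with $S(w)\ge\frac12\sqrt{V_m}$.
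\end{itemize}
\end{theorem}

Since $r<T$, items $(ii)$ and $(iii)$ match Proposition~\ref{prop:time} up to the constant in the exponent. Item $(i)$ adapts the subset-sum argument of \cite[Lemma~42]{BC}. Item $(iii)$ uses the splitting idea behind the lower bound for $k$-SUM in \cite{PW}.

\section{Concluding Remarks}

For a fixed number of factors, one extra asset separates an NP-hard problem from a polynomial one. The globally optimal $m$-sparse SR can be matched on every instance with $m+1$ assets. With $m$ assets it can be approached to within any fraction of the marginal value of the next asset. Neither statement needs a condition on the returns or on the conditioning of the covariance.

These are worst-case complexity results, and we report no experiments. We have not optimized the constants. For the long windows and small values of $m$ in the experiments of \cite{LLL}, our bound for RDP is worse than enumeration. It is informative when $r$ is small compared with $m$. By Theorem~\ref{thm:hard}, faster guarantees of the same strength will require further assumptions on the data.

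\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:equiv}}\label{app:equiv}

\begin{proof}
For $w\in\Delta$, maximizing a quadratic in one variable gives $\max_{t\ge0}g(tw)=\max\{S(w),0\}^2$. Every nonzero $v\ge0$ is a positive multiple of a point of $\Delta$ with the same support. Since some $p_i$ is positive, the first two assertions follow. The function $t\mapsto g(tv^J)$ is maximal at $t=1$, so $p^\top v^J=(v^J)^\top Hv^J$. This gives the last assertion.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:time}}\label{app:time}

\begin{proof}
There are at most $(2N)^r(2\Lambda+1)^{r+1}=L^{O(r)}$ frames. For each one, the numbers $c_{ik}$ and $\sigma_i$ and the center $\bar x$ are computed exactly in time $L^{O(1)}$.

Fix a frame and a center. Each $X_i$ has at most $6/\eta+1$ elements, and $\|h_ic_i\|_\infty\le3$ whenever $x_i\in X_i$. Both the signature and the objective $\sum\psi_i(h_i)$ are sums of one term for each $i\notin I$. We process these $N$ indices in turn. For each partial signature we store the largest partial objective and a choice attaining it.

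At every stage there are at most $(N+1)(6N/\eta+1)^r$ partial signatures. All stored numbers have length polynomial in $L$ and $\log(1/\delta)$. By \eqref{eq:eta}, Step~2 therefore takes time $(L/\delta)^{O(r)}$, and so does Step~3.

The singleton of Step~1 ensures that $\hat V_m>0$. The remaining assertions follow from Proposition~\ref{prop:equiv} and the definition of Step~3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $m<N$ and a set $J$ with $|J|\le m$ and $G(J)=V_m$. Let $x^*$ be the lift of $v^J$. Put $J^*=\supp v^J$, and let $E$ be the union of $J^*$ and the set of factors. By Proposition~\ref{prop:equiv},
\begin{equation}\label{eq:norm}
F(x^*)=V_m=\sum_i\gamma_i(x_i^*)^2\ge\|x^*\|_2^2 .
\end{equation}
The point $x^*$ maximizes $F$ over the vectors of $\cK$ supported in $E$, and the sign constraints on $J^*$ are inactive. Hence $\nabla F(x^*)=A^\top\lambda+q$ for some $\lambda\in\bbR^r$ and some $q$ that vanishes on $E$. Since $F$ is quadratic, every $x$ with $Ax=0$ satisfies
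\begin{equation}\label{eq:expand}
F(x)-V_m=\sum_{j\notin E}q_jx_j-\sum_i\gamma_i(x_i-x_i^*)^2 .
\end{equation}

We now single out one frame at each scale $\tau\in\cT$. For a factor $i$, put $\omega_i(\tau)=\tau$. For $i\in J^*$, let $\omega_i(\tau)$ be the largest element of $\cT$ that is at most $\min\{x_i^*,\tau\}$. It exists by (P1). These weights are nondecreasing in $\tau$.

Choose $I\subseteq E$ of size $r$ that maximizes $|\det(\omega_k(\tau)a_k)_{k\in I}|$. The maximum is positive because $E$ contains the factors. The scale $\tau$, the set $I$ and the weights $\omega_k=\omega_k(\tau)$ form the \emph{adapted frame} at $\tau$. It is one of the frames that RDP enumerates. Let $\bar x$ be its maximizer over $P$, and put $\Gamma(\tau)=F(\bar x)-V_m$. We call $\tau$ \emph{anchored} if
\[
\min\{V_m,\Gamma(\tau)\}\le\tau^2 .
\]
By (P2), the largest scale is anchored.

The first lemma locates $x^*$ relative to a center.

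\begin{lemma}\label{lem:center}
In the adapted frame at $\tau$, we have $\omega_i(\tau)\|c_i\|_\infty\le1$ for all $i\in E$. If $\tau$ is anchored, then one of the two centers $y$ satisfies $|x_i^*-y_i|\le2\sigma_i$ for every index $i$.
\end{lemma}

\begin{proof}
Let $i\in E$. By Cramer's rule, $|\omega_i(\tau)c_{ik}|$ is the factor by which the absolute determinant changes when the column $\omega_k(\tau)a_k$ is replaced by $\omega_i(\tau)a_i$. By maximality it is at most $1$. This proves the first claim, and it shows that $\sigma_i\ge\omega_i(\tau)$ on $E$. In particular, $\sigma_i=\tau$ for every factor.

Next we check that $x^*\in P$. Let $i$ be an asset with $\sigma_i<\tau$. If $i\notin J^*$, then $x_i^*=0$. Otherwise $\omega_i(\tau)<\tau$, so $2\omega_i(\tau)$ is a scale that is at most $\tau$. The definition of $\omega_i(\tau)$ then gives $x_i^*<2\omega_i(\tau)\le2\sigma_i$.

Since $\bar x$ maximizes $F$ over the convex set $P$, we have $\nabla F(\bar x)^\top(x^*-\bar x)\le0$. Expanding $F$ at $\bar x$ and using $\gamma_i\ge1$ gives
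\[
\|x^*-\bar x\|_2^2\le\Gamma(\tau).
\]
Together with \eqref{eq:norm}, this shows that at an anchored scale some center $y$ has $\|x^*-y\|_2\le\tau$. The desired bound follows for all $i$ with $\sigma_i=\tau$. If $\sigma_i<\tau$, then $i$ is an asset, and both $x_i^*$ and $y_i$ lie in $[0,2\sigma_i]$ because $x^*,y\in P$.
\end{proof}

The second lemma shows that a scale which is not anchored reveals a useful asset outside the optimal portfolio.

\begin{lemma}\label{lem:gain}
Suppose that $\tau$ and $\tau/2$ belong to $\cT$ and that $\tau/2$ is not anchored. Then $V_m>\tau^2/4$, and there is an asset $j\notin E$ such that, in the adapted frame at $\tau$,
\[
q_j\sigma_j\ge\frac{\tau^2}{8N^2}.
\]
\end{lemma}

\begin{proof}
Put $\tau'=\tau/2$, and use primes for the adapted frame at $\tau'$. By assumption, $V_m>\tau'^2$ and $\Gamma(\tau')>\tau'^2$. Applying \eqref{eq:expand} to $\bar x'$ gives
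\[
\tau'^2<\sum_{j\notin E}\big(q_j\bar x_j'-(\bar x_j')^2\big).
\]
The sum has at most $N$ terms. Hence for some asset $j\notin E$, the number $\xi=\bar x_j'\ge0$ satisfies $q_j\xi-\xi^2>\tau'^2/N$. In particular, $q_j>\xi>0$.

If $\xi\le2\sigma_j'$, then $q_j\sigma_j'\ge q_j\xi/2>\tau'^2/(2N)$. If $\xi>2\sigma_j'$, then the definition of $P'$ forces $\sigma_j'=\tau'$, and so $q_j\sigma_j'>\xi\tau'>2\tau'^2$. In both cases
\begin{equation}\label{eq:gainprime}
q_j\sigma_j'\ge\frac{\tau^2}{8N}.
\end{equation}

It remains to compare the two frames. Take coordinates at scale $\tau$ in the identity $a_j=\sum_{k\in I'}c_{jk}'\omega_k(\tau')a_k$. This gives
\[
c_j=\sum_{k\in I'}c_{jk}'\,\omega_k(\tau')\,c_k .
\]
We have $I'\subseteq E$ and $\omega_k(\tau')\le\omega_k(\tau)$. By Lemma~\ref{lem:center}, $\omega_k(\tau')\|c_k\|_\infty\le1$ for $k\in I'$. Thus $\|c_j\|_\infty\le r\|c_j'\|_\infty$, and so $\sigma_j\ge\sigma_j'/r\ge\sigma_j'/N$. Now apply \eqref{eq:gainprime}.
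\end{proof}

The third lemma bounds the error of the dynamic program. Put $\theta_0=2^{-8}N^{-3}$. By \eqref{eq:eta}, $\theta_0$ is an integer multiple of $\eta$, and both $\theta_0$ and $N\eta$ are at most $1/4$.

\begin{lemma}\label{lem:round}
Let $\tau$ be anchored, and take $\sigma$ from its adapted frame. Then
\begin{equation}\label{eq:round0}
\hat V_m\ge V_m-28N^2\eta\tau^2,
\end{equation}
and every asset $j\notin E$ satisfies
\begin{equation}\label{eq:round1}
\hat V_{m+1}\ge V_m+\theta_0q_j\sigma_j-(16N\theta_0^2+28N^2\eta)\tau^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix an asset $j\notin E$; one exists because $m<N$. Let $\theta\in\{0,\theta_0\}$, and use the center $y$ of Lemma~\ref{lem:center}.

\emph{A grid point near $x^*$.} Define $\tilde x$ outside $I$ as follows. For $i\in E\setminus I$, round $x_i^*$ down to a multiple of $\eta\sigma_i$. Put $\tilde x_j=\theta\sigma_j$, and set the remaining coordinates outside $I$ to zero. The coordinates in $I$ are then determined by $A\tilde x=0$.

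For $i\notin I$ we have $|\tilde x_i-x_i^*|\le\sigma_i$, hence $|\tilde x_i-y_i|\le3\sigma_i$. The asset coordinates outside $I$ are nonnegative. So $\tilde x$ is a grid point. Applying \eqref{eq:basic} to the difference $\tilde x-x^*$, and using $\sigma_i\|c_i\|_\infty\le1$, gives
\begin{equation}\label{eq:close}
|\tilde x_k-x_k^*|\le(N\eta+\theta)\omega_k\le\omega_k/2\qquad(k\in I).
\end{equation}
Since $\sigma_i\le\tau$, $\gamma_i<4$ and $r+1\le2N$,
\begin{align*}
\sum_i\gamma_i(\tilde x_i-x_i^*)^2
&\le4\tau^2\big(N\eta^2+\theta^2+r(N\eta+\theta)^2\big)\\
&\le8N\tau^2(N\eta+\theta)^2
\le(16N\theta^2+4N^2\eta)\tau^2 .
\end{align*}
The last step uses $(N\eta+\theta)^2\le2N^2\eta^2+2\theta^2$ and $N\eta\le1/4$. By \eqref{eq:expand},
\begin{equation}\label{eq:tilde}
F(\tilde x)\ge V_m+\theta q_j\sigma_j-(16N\theta^2+4N^2\eta)\tau^2 .
\end{equation}

\emph{The representative is feasible.} Let $x'$ be the representative with the same signature as $\tilde x$. Write $h'=x'-y$ and $\tilde h=\tilde x-y$. Each of the $N$ floors in a coordinate of the signature discards a number in $[0,1)$. Hence the $k$th coordinates of $\sum_{i\notin I}h_i'c_i$ and $\sum_{i\notin I}\tilde h_ic_i$ differ by at most $N\eta$. By \eqref{eq:basic} and \eqref{eq:close}, every $k\in I$ satisfies
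\begin{equation}\label{eq:rep}
|x_k'-\tilde x_k|\le N\eta\,\omega_k,\qquad |x_k'-x_k^*|\le\omega_k .
\end{equation}
If $k\in I$ is an asset, then $k\in J^*$ and $\omega_k\le x_k^*$, so $x_k'\ge0$. Therefore $x'\in\cK$.

Outside $I$, the point $x'$ has as many nonzero assets as $\tilde x$. Inside $I$ it has at most $|I\cap J^*|$. So its asset support $J'$ has size at most $m$ if $\theta=0$, and at most $m+1$ if $\theta=\theta_0$. The set $J'$ belongs to the pool, and $G(J')\ge F(x')$.

\emph{The representative has a good value.} For $k\in I$ we have $|x_k^*-y_k|\le2\sigma_k=2\omega_k$. By \eqref{eq:close} and \eqref{eq:rep}, both $|h_k'|$ and $|\tilde h_k|$ are at most $3\omega_k$. Hence
\[
\gamma_k\big|(h_k')^2-\tilde h_k^2\big|\le4\cdot6\omega_k\cdot N\eta\,\omega_k\le24N\eta\tau^2 .
\]
By the choice of the representative, $\sum_{i\notin I}\psi_i(h_i')\ge\sum_{i\notin I}\psi_i(\tilde h_i)$. Since $|I|=r\le N$, \eqref{eq:split} yields $F(x')\ge F(\tilde x)-24N^2\eta\tau^2$. Combining this with \eqref{eq:tilde} gives \eqref{eq:round0} for $\theta=0$ and \eqref{eq:round1} for $\theta=\theta_0$.
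\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inequality $\hat V_m\le V_m$ follows from Proposition~\ref{prop:equiv}. Let $\tau$ be the smallest anchored scale, and put $\rho=2^{-13}N^{-5}\tau^2$. By \eqref{eq:eta}, $28N^2\eta\tau^2\le\delta\rho$. So \eqref{eq:round0} gives
\begin{equation}\label{eq:loss}
V_m-\hat V_m\le\delta\rho .
\end{equation}

Suppose first that $\tau=2^{-\Lambda}$. Then $V_m-\hat V_m<4^{-\Lambda}$. Both $V_m$ and $\hat V_m$ are values of $G$, so they are equal by (P3). Since $\hat V_{m+1}\ge\hat V_m$, \eqref{eq:main} holds.

Otherwise $\tau/2$ is a scale that is not anchored. Lemma~\ref{lem:gain} gives $V_m>\tau^2/4>\rho$, and an asset $j\notin E$ with
\[
\theta_0q_j\sigma_j\ge2^{-11}N^{-5}\tau^2=4\rho .
\]
Also $16N\theta_0^2\tau^2=2\rho$. By \eqref{eq:round1},
\[
\hat V_{m+1}-V_m\ge4\rho-2\rho-\delta\rho\ge\rho .
\]
Thus $\rho\le\min\{V_m,\hat V_{m+1}-V_m\}$, and \eqref{eq:loss} proves \eqref{eq:main}.

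Finally, \eqref{eq:main} forces $\hat V_{m+1}\ge V_m$, which is $(i)$. Item $(ii)$ follows from $\hat V_{m+1}\le V_{m+1}$. Item $(iii)$ is a rearrangement of $0\le V_m-\hat V_m\le\delta(\hat V_{m+1}-V_m)$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:exact} and~\ref{cor:ridge}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The case $m\ge N$ is a convex program, so let $m<N$. Put $Y=TR-\one\one^\top R$ and $a=T^2(T-1)\epsilon$. The entries of $Y$ are integers of absolute value at most $2TM$, and
\[
H=\frac{aI+Y^\top Y}{T^2(T-1)} .
\]
Every nonzero value of $G$ has the form $p_J^\top(H_{JJ})^{-1}p_J$, where $J$ is the support of the maximizer. By the Woodbury identity, it equals
\[
\frac1\epsilon\Big(\|p_J\|_2^2-(Y_Jp_J)^\top(aI_T+Y_JY_J^\top)^{-1}Y_Jp_J\Big),
\]
where $Y_J$ consists of the columns indexed by $J$. Since $Tp$ is integral, the denominator of this number divides $\epsilon T^2\det(aI_T+Y_JY_J^\top)$. By Hadamard's inequality, the denominator is at most
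\[
W=MT^2(T^3M+4NT^2M^2)^T .
\]
So distinct values of $G$ differ by at least $W^{-2}$. Also $V_m\le\|p\|_2^2/\epsilon\le NM^2$.

Run RDP with $\delta=1/(2NM^2W^2)$. Theorem~\ref{thm:main} gives $V_m-\hat V_m<W^{-2}$, hence $\hat V_m=V_m$. The time bound follows from $r<T$ and $1/\delta=(NMT)^{O(T)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
We may assume that $m$ is at most the number of columns of $X$. We may also assume $X^\top b\ne0$, since otherwise $\beta=0$ is optimal. Put $Z=[X,-X]$, $p=Z^\top b$, $D=\lambda I$ and $\Sigma=Z^\top Z$. Then $\Sigma$ has rank $r$, and some $p_i$ is positive.

For $v=(v^+,v^-)\ge0$, the vector $\beta=v^+-v^-$ has at most $\|v\|_0$ nonzero entries. Its ridge objective is at most $\|b\|_2^2-g(v)$. Equality holds when $v^+$ and $v^-$ are the positive and negative parts of $\beta$. Hence $O_k=\|b\|_2^2-V_k$ for all $k$. Apply Theorem~\ref{thm:main} to the vectors $v^J$ chosen in Step~3, and use $O_{m+1}\ge0$.
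\end{proof}

\subsection{Proof of Theorem~\ref{thm:defect}}\label{app:defect}

\begin{proof}
For $y\in\bbR^r$ put $\phi_i(y)=\max\{p_i-(B^\top Cy)_i,0\}^2/D_{ii}$. These functions are convex and continuously differentiable.

Enumerate the disjoint sets $U,W\subseteq[N]$ with $|U|+|W|\le\ell$. For each pair, put $O=[N]\setminus(U\cup W)$ and enumerate the integers $0\le t\le\min\{m-|U|,|O|\}$. There are at most $(2N+1)^\ell(N+1)$ choices in total. For each choice consider the convex function
\[
\Psi(y)=y^\top Cy+\sum_{i\in U}\phi_i(y)+\max_{J\subseteq O,\ |J|=t}\ \sum_{i\in J}\phi_i(y).
\]
Compute an approximate minimizer $y$, with accuracy specified below. Form a candidate support from $U$ and the $t$ indices of $O$ with the largest $\phi_i(y)$. Among these candidates and one singleton with $p_i>0$, choose the set $J$ with the largest $G(J)$, and return $w^J$.

Let $v^*$ be a maximizer of defect at most $\ell$, attained at the threshold $\lambda$. Put $J^*=\supp v^*$ and $y^*=Bv^*$, so that $\phi_i(y^*)=s_i$. Consider the choice
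\[
U=\{i\in J^*:s_i\le\lambda\},\qquad W=\{i\notin J^*:s_i>\lambda\},\qquad t=|J^*\setminus U| .
\]
The scores in $J^*\cap O$ are strictly larger than those in $O\setminus J^*$. The function $\Psi^*(y)=y^\top Cy+\sum_{i\in J^*}\phi_i(y)$ therefore satisfies $\Psi^*\le\Psi$, with equality at $y^*$.

Optimality of $v^*$ on its support gives $p_i-(\Sigma v^*)_i=D_{ii}v_i^*>0$ for $i\in J^*$. Hence $\nabla\Psi^*(y^*)=2Cy^*-2CBv^*=0$. As $\Psi^*(y)-y^\top Cy$ is convex,
\begin{equation}\label{eq:strong}
\Psi(y)-\Psi(y^*)\ge(y-y^*)^\top C(y-y^*)\qquad\text{for all }y .
\end{equation}

The vector $y^*$ and the scores are rational with encoding length $L^{O(1)}$, so distinct scores differ by at least $2^{-L^{O(1)}}$. On a unit ball about $y^*$, each $\phi_i$ has Lipschitz constant $2^{L^{O(1)}}$. By \eqref{eq:strong}, we can thus compute from $L$ an integer $\Lambda'=L^{O(1)}$ with two properties. First, $\|y^*\|_2\le2^{\Lambda'}$. Second, whenever $\Psi(y)\le\Psi(y^*)+2^{-\Lambda'}$, the $t$ largest values $\phi_i(y)$ on $O$ occur exactly on $J^*\cap O$.

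The ellipsoid method minimizes a convex function, given by a polynomial-time evaluation oracle, over a ball to additive accuracy $2^{-\Lambda'}$. Its running time is polynomial in $\Lambda'$ and the encoding lengths \cite[Section~4.3]{GLS}. We apply it on the ball of radius $2^{\Lambda'+1}$ about the origin. For the choice above, the candidate is $J^*$, so the output is globally optimal.

Finally, let $D=\epsilon I$, and let $v^*$ be a limit point of PGA that satisfies \eqref{eq:LLL}. It is a maximizer by \cite[Theorem~7]{LLL}. Its scores are $\epsilon(v_i^*)^2>0$ on the support and $\max\{-\nabla_if(v^*),0\}^2/\epsilon$ off the support. If $\|v^*\|_0<m$, then optimality gives $\nabla_if(v^*)\ge0$ off the support, so the latter scores vanish. Under the second condition in \eqref{eq:LLL}, they are smaller than every score on the support. In both cases the defect is $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

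We reduce from positive one-in-three satisfiability. An instance is a system of at most $n$ equations $z_a+z_b+z_c=1$ in $n$ binary variables. The bound on the number of equations can always be arranged by adding unused variables. This problem is NP-complete \cite{Sch}. The standard reduction from 3-SAT uses a bounded number of variables and equations for each variable and clause. By the sparsification lemma \cite{IPZ}, ETH therefore gives a constant $s>0$ such that the problem cannot be solved in time $O(2^{sn})$. We take $c=s/17$.

We use two constructions. The first packs the equations. Split them into $d$ blocks of at most $\lceil n/d\rceil$ equations each, and add up the equations of each block with multipliers $1,4,4^2,\dots$. No carries occur, because each left side is at most $3$. We obtain a system $Yz=b$ with $d$ rows and the same binary solutions. Its entries are nonnegative integers at most $M=4^{\lceil n/d\rceil}$.

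The second construction realizes given moments as sample moments. Let $p$ be a vector and $Y$ a matrix with $d$ rows $Y_1,\dots,Y_d$. Take $T=2d$, and let $R$ have the rows $p^\top\pm Y_k$. The sample mean is $p$, and
\begin{equation}\label{eq:realize}
H=\epsilon I+\frac2{T-1}Y^\top Y .
\end{equation}

\begin{proof}[Proof of items $(i)$ and $(ii)$]
Pack the equations into $d=T/2$ rows and append $n$ zero columns to $Y$. Set $N=2n$ and $m=n$. The instance is satisfiable if and only if $Y\one_J=b$ for some $J\subseteq[N]$ with $|J|=n$, where $\one_J$ is the indicator vector of $J$.

Put $\kappa=2/(\epsilon(T-1))$ and $p=\epsilon(\one+\kappa Y^\top b)$. By \eqref{eq:realize}, $H=\epsilon(I+\kappa Y^\top Y)$. If $\supp v\subseteq J$ and $|J|=n$, completing squares gives
\[
g(v)=V^\circ-\epsilon\big(\|v-\one_J\|_2^2+\kappa\|Yv-b\|_2^2\big),\qquad V^\circ=\epsilon(n+\kappa\|b\|_2^2).
\]
If the instance is satisfiable, then $V_m=V^\circ$. Otherwise, integrality and $\|Y\|_2^2\le dnM^2$ give, for all such $v$ and $J$,
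\[
1\le\|Y\one_J-b\|_2^2\le2dnM^2\|v-\one_J\|_2^2+2\|Yv-b\|_2^2 .
\]
In that case $V_m\le V^\circ-\epsilon\mu/2$, where $\mu=\min\{\kappa,1/(dnM^2)\}$. The construction takes polynomial time, so the case $d=1$ proves $(i)$.

For $(ii)$, put $\delta=\mu/(4n+4\kappa dM^2)$. Since $\|b\|_2^2\le dM^2$, an unsatisfiable instance has $V_m\le(1-2\delta)V^\circ$. An algorithm as in $(ii)$ would therefore decide satisfiability. For fixed $T$ and $\epsilon$ we have $L=n^{O(1)}$ and
\[
1/\delta=O(n^2M^4)=O(n^22^{8n/d}).
\]
The running time would be $n^{O(1)}2^{16cn}=O(2^{sn})$, contradicting ETH.
\end{proof}

\begin{proof}[Proof of item $(iii)$]
Write $T=4k+2$ with $k>3/s$. Pack all equations into a single one, and split the variables into $k$ parts of size at most $\lceil n/k\rceil$. For each part, form a \emph{group} with one item for every binary assignment of that part. The \emph{value} of an item is its contribution to the left side of the packed equation. In the first group, subtract the right side from every value.

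The values are integers of absolute value at most $M'=(n+1)4^n$. The instance is satisfiable if and only if one can choose one item from each group with total value zero.

The assets are two disjoint copies of all the items, so there are $2k$ groups. Set $m=2k$, and let $p$ be the indicator vector of the first group of the first copy. Define a matrix $Y_0$ with $2k+1$ rows:
\begin{itemize}
\item for each of the other $2k-1$ groups, the indicator vector of that group minus $p$;
\item for each copy, the vector of item values on that copy, with zeros on the other copy.
\end{itemize}
Put $\mu=1/(kM'+1)$ and $K=\lceil2\sqrt{k\epsilon T}\,\rceil/\mu$. Realize $p$ and $Y=KY_0$ as in \eqref{eq:realize}.

If the instance is satisfiable, choose a solution in both copies and let $v$ be the indicator vector of the chosen items. Then $p^\top v=1$, $Yv=0$ and $\|v\|_2^2=2k$. Thus $V_m\ge1/(2k\epsilon)$.

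Suppose the instance is unsatisfiable. Let $v\ge0$ have $p^\top v=1$ and $\|v\|_0\le2k+1$. We claim that $\|Y_0v\|_\infty\ge\mu$. Assume otherwise. Then the total weight of each group is within $\mu$ of $1$, so every group meets the support of $v$. One copy contains at most $k$ support points. It therefore has exactly one in each group, with weight within $\mu$ of $1$. The values of these $k$ items sum to a nonzero integer. The corresponding entry of $Y_0v$ thus has absolute value at least $1-kM'\mu=\mu$, a contradiction.

It follows that
\[
v^\top Hv\ge\frac{2K^2\mu^2}{T-1}>8k\epsilon .
\]
By scale invariance, every $(m+1)$-sparse $w\in\Delta$ has $S(w)<\frac12(2k\epsilon)^{-1/2}$. An algorithm as in $(iii)$ would therefore decide satisfiability.

There are $O(2^{n/k})$ assets. Both $L$ and the construction time are at most $2^{2n/k}n^{O(1)}$, even if $\Sigma$ is written out in full. Since $T\le6k$, the total time would be $(2^{2n/k}+2^{12cn})\,n^{O(1)}=O(2^{sn})$, contradicting ETH.
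\end{proof}

\end{document}
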